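# Optimal sparsifying basis transforms from a dimension-free number of Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d$ variables may have a sparse additive decomposition only after an unknown orthogonal change of basis. Finding the best basis means minimizing the number of edges of the function graph over the orthogonal group. So far this has been approached by a nonconvex relaxation, initialized on a grid of exponential size. We show that the unrelaxed problem can be solved exactly and in polynomial time, from a number of Hessians that does not depend on $d$. This holds for every analytic function whose graph has bounded degree in the hidden basis and whose nonvanishing second derivatives are linearly independent modulo constants. For maximal degree $\Delta$ we need $O(\Delta^5)$ Hessians at almost arbitrary points. For generic jointly sparse matrices, $O(\Delta^3)$ matrices suffice. The main tool is a spanning theorem: products of logarithmically many factors, taken from a fixed number of generic matrices supported on a connected graph, span all matrices supported on the corresponding power of the graph. For random sparse matrices, the method tolerates adversarial noise of size $d^{-O(\log\log d)}$.

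## 1 Introduction

Approximation and integration in high dimensions become tractable when the function is a sum of terms with few variables each. The possible terms are governed by the function graph $\mathcal G(f)$, whose edges are
$$\mathcal E(f):=\{\{i,j\}: i\neq j,\ \partial_{i,j}f\not\equiv 0\}.$$
Indeed, only cliques of this graph contribute to the ANOVA and anchored decompositions, see [9] and [1, Theorem 2.5]. Since the graph depends on the coordinates, Ba, Melnyk, Wald and Steidl [1] posed the problem of computing
$$U\in\operatorname*{argmin}_{U\in O(d)}|\mathcal E(f_U)|,\qquad f_U:=f(U\,\cdot),\tag{1}$$
from derivatives of $f$ at sample points.

Their method removes inactive variables and separates connected components by linear algebra, using the joint block diagonalization of [12]. Inside a connected component, it minimizes a smooth surrogate of (1) by manifold optimization. This last step leaves three difficulties. Convergence to a global minimizer is guaranteed only after a search over a grid whose size is exponential in the square of the component size. A minimizer of the surrogate need not solve (1). Finally, the sampled Hessians are assumed to span all Hessians of $f$, which typically takes at least $d$ samples.

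In this paper, we remove all three difficulties under an explicit condition. We call $g$ *nondegenerate* if the functions
$$1,\qquad \partial_{i,i}g\quad(1\le i\le d),\qquad \partial_{i,j}g\quad(\{i,j\}\in\mathcal E(g))$$
are linearly independent.

**Theorem 1.1.** *Let $2\le\Delta<d$ and $q:=\Delta+1$. Let $f$ be real analytic on an open ball around $0$ in $\mathbb R^d$. Assume that, for some unknown $R\in O(d)$, the function $f_R$ is nondegenerate and its graph has maximal degree at most $\Delta$.*

*Then, for almost every choice of $14q^5$ points, a randomized algorithm which is given $\Delta$ and the Hessians of $f$ at these points returns a global minimizer of (1) with probability one. It uses $O(q^3d^6\log^2d)$ arithmetic operations and $O(d\log d)$ spectral decompositions of symmetric matrices of size at most $d$. If $f_R$ is a sum of functions of at most two variables, then $40q^4$ points suffice.*

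Nothing is assumed about the graph except its degree. The computed basis equals $R$ up to unavoidable symmetries. It also minimizes the number of cliques, the size of the largest clique and the treewidth.

A bounded number of Hessians spans only a tiny part of the space of sparse matrices, so we pass to their products. In the hidden basis, a product of $k$ Hessians is supported on pairs of vertices at distance at most $k$. There are at most $dq^k$ such pairs, while $N$ Hessians have $N^k$ products. We prove that the products span the whole available space before it becomes the space of all matrices. An orthonormal basis of their span then reveals hidden coordinate subspaces, which we refine with shorter products. Block diagonalization, in contrast, depends only on the span of the products of all lengths, and therefore sees only the connected components.

Let us comment on related work. For a graph without edges, (1) is joint diagonalization, see [14, 6]. Spans of Hessians are used to identify sums of ridge functions in [4]. The *full* space of matrices supported on a graph is well understood: its symmetries were determined in [3], and it determines the graph [11]. Linear independence conditions similar to ours identify latent Markov networks in [15], where the number of required distributions exceeds the number of vertices and edges. For dense generic matrices, Klep and Špenko [8] proved that words of logarithmic length span the full matrix algebra, see also [7]. Our Theorem 3.3 is a counterpart for arbitrary connected patterns of bounded degree, with a different proof. It combines the counting argument of Golod and Shafarevich [5] with the index splitting and leave-one-out technique of [2]. The interpretation of a filtration of a matrix algebra as a metric appears in [10].

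**Outline of the paper.** In Section 2, we characterize the minimizers and reduce the problem for functions to one for generic matrices. Section 3 contains the spanning theorem. In Section 4, we give the algorithm and prove Theorem 1.1. Section 5 deals with noisy data. The appendix contains two technical proofs and the operation count.

## 2 Function graphs and edge minimizers

In the following, $[d]:=\{1,\dots,d\}$, the graph $G=([d],\mathcal E)$ has maximal degree at most $\Delta$, and $q:=\Delta+1\ge3$. Let $\bar{\mathcal E}$ consist of the edges and all loops $\{i\}$, $i\in[d]$. We set
$$\mathcal S_G:=\{A\in\mathbb R^{d\times d}:A=A^{\mathrm T},\ A_{ij}=0\text{ for }\{i,j\}\notin\bar{\mathcal E}\}.$$
By $B_k(i)$ and $B_k(C)$ we denote the sets of vertices at distance at most $k$ from a vertex $i$ and from a set $C$. Note that $|B_k(i)|\le q^k$. We write $\mathbf e_i$ for the unit vectors, $E_{ji}:=\mathbf e_j\mathbf e_i^{\mathrm T}$ and $P_C:=\sum_{i\in C}E_{ii}$. Matrices and tensors carry the Frobenius inner product.

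**Definition 2.1 (Twins).** Two vertices are *$k$-twins* if $B_k(i)=B_k(j)$. We denote by $\mathcal T(G)$ the set of all $V\in O(d)$ such that each column of $V$ is supported in one class of $1$-twins.

Clearly, $k$-twins are also $(k+1)$-twins. Classes of $1$-twins are cliques, and two of them are joined either by all edges or by none. For $V\in\mathcal T(G)$, each class $C$ supports exactly $|C|$ columns. Hence
$$V^{\mathrm T}\mathcal S_GV=\mathcal S_{G'}\quad\text{for a graph }G'\cong G.\tag{2}$$
If no two distinct vertices are $1$-twins, then $\mathcal T(G)$ consists of the signed permutation matrices.

For a tuple $A=(A_1,\dots,A_N)$ of symmetric matrices, let $\mathcal E(A)$ be the set of pairs $\{i,j\}$, $i\ne j$, with $(A_n)_{ij}\neq0$ for some $n$. Conjugation acts on each matrix of the tuple.

**Proposition 2.2.** *Let $N\ge2q+1$. For almost every $A\in\mathcal S_G^N$ and all $V\in O(d)$, we have $|\mathcal E(V^{\mathrm T}AV)|\ge|\mathcal E|$, with equality if and only if $V\in\mathcal T(G)$.*

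*Proof.* We first show that, for almost every $A$, all unit vectors $u$ satisfy
$$\operatorname{rank}(A_1u,\dots,A_Nu)\ge\min\{|B_1(\operatorname{supp}u)|,\ q+1\}.\tag{3}$$
Fix the support $S$, and put $m:=|B_1(S)|$ and $r:=\min\{m-1,q\}$. For each $u$ with support $S$, the map $X\mapsto Xu$ sends $\mathcal S_G$ onto $\mathbb R^{B_1(S)}$. Indeed, diagonal entries produce the coordinates in $S$, and edges leaving $S$ produce the others. Hence the tuples for which the rank is at most $r$ have codimension
$$(m-r)(N-r)\ge(m-r)(r+1)\ge m.$$
The vectors $u$ form a semialgebraic set of dimension $|S|-1<m$. So the union of these sets of tuples has positive codimension, which proves (3).

Now let $v_i$ be the columns of $V$, with supports $S_i$. Let $d_i$ be the degree of $i$ in $\mathcal E(V^{\mathrm T}AV)$. All vectors $A_nv_i$ lie in the span of $d_i+1$ columns of $V$. By (3), we get $d_i+1\ge|B_1(a)|$ for every $a\in S_i$, and equality implies $B_1(a)=B_1(S_i)$. Consequently,
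$$\sum_i(d_i+1)=\sum_{i,a}V_{ai}^2(d_i+1)\ge\sum_{i,a}V_{ai}^2|B_1(a)|=d+2|\mathcal E|.$$
Equality forces each $S_i$ to consist of $1$-twins. The converse follows from (2). ∎

Next, we turn to functions. A function $g$ with graph $G$ is nondegenerate if and only if there is no nonzero $Y\in\mathcal S_G$ for which $\langle Y,\nabla^2g\rangle$ is constant. In particular, its Hessians then span $\mathcal S_G$.

**Example 2.3.** For every $G$, the function
$$g_0(x)=\sum_ix_i^3+\sum_{\{i,j\}\in\mathcal E}x_i^2x_j^2$$
is nondegenerate. If $g$ is any function with $\mathcal E(g)\subseteq\mathcal E$, then $g+tg_0$ is nondegenerate with graph $G$ for all but finitely many $t$. Some condition is needed to identify the hidden basis, since every quadratic function loses all its edges after a suitable rotation.

**Corollary 2.4.** *Let $f_R$ be nondegenerate with graph $G$. Then the set of minimizers of (1) is $R\,\mathcal T(G)$. Moreover, $G$ is isomorphic to a subgraph of $\mathcal G(f_U)$ for every $U\in O(d)$.*

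*Proof.* Let $V=R^{\mathrm T}U$ have columns $v_i$. Then $\partial_{i,j}f_U\equiv0$ if and only if $v_i^{\mathrm T}\mathcal S_Gv_j=0$. Thus the first claim follows from Proposition 2.2 and (2).

The second claim is the symmetric version of [11, Proposition 6.2]. Choose a permutation $\pi$ with $V_{\pi(i),i}\ne0$ for all $i$. Suppose that $v_i^{\mathrm T}\mathcal S_Gv_j=0$. Testing with diagonal matrices shows that $v_i$ and $v_j$ have disjoint supports. Therefore $v_i^{\mathrm T}(E_{\pi(i)\pi(j)}+E_{\pi(j)\pi(i)})v_j\neq0$, so that $\{\pi(i),\pi(j)\}\notin\mathcal E$. ∎

A single Hessian depends on only $d$ parameters and is in general not a generic element of $\mathcal S_G$. However, a short sum of Hessians is generic, because third derivatives are local.

**Lemma 2.5.** *Let $g$ be real analytic and nondegenerate on an open ball, with graph $G$, and let $m\ge q(q+1)/2$. Then*
$$\Psi(x^{(1)},\dots,x^{(m)}):=\sum_{l=1}^m\nabla^2g(x^{(l)})\in\mathcal S_G$$
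*is a submersion outside a closed null set. If $g$ is a sum of functions of at most two variables, then $m\ge2q-1$ suffices.*

*Proof.* For $v\in[d]$, let $\mathcal L_v$ be the span of all matrices $\partial_v\nabla^2g(x)$. A matrix $Y\in\mathcal S_G$ orthogonal to every $\mathcal L_v$ makes $\langle Y,\nabla^2g\rangle$ constant. Hence $\sum_v\mathcal L_v=\mathcal S_G$.

The derivative $\partial_{v,i,j}g$ vanishes unless $i,j\in B_1(v)$, so $\dim\mathcal L_v\le q(q+1)/2$. In the bivariate case it also vanishes for pairwise distinct indices, so $\dim\mathcal L_v\le2q-1$.

Thus, for each $v$, the matrices $\partial_v\nabla^2g(x^{(l)})$, $l\in[m]$, span $\mathcal L_v$ for some choice of points. They then do so outside the zero set of a nonzero analytic minor. These matrices are the partial derivatives of $\Psi$. Outside the union of the $d$ zero sets, the derivative of $\Psi$ is therefore onto. ∎

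## 3 Products of sparse matrices

Throughout this section, the tuple $A\in\mathcal S_G^N$ is random. For $e=\{i,j\}\in\bar{\mathcal E}$, we write $a_e:=((A_n)_{ij})_{n\in[N]}\in\mathbb R^N$.

**Assumption I:** All entries of the vectors $a_e$, $e\in\bar{\mathcal E}$, are independent and have densities bounded by some $\rho\ge1$.

Gaussian entries are allowed, so almost sure statements hold for Lebesgue almost every tuple. We put $\Lambda:=8\rho\sqrt N$. For a tensor $\varphi\in(\mathbb R^N)^{\otimes s}$, which we say has degree $s$, let
$$\varphi(A):=\sum_{n_1,\dots,n_s}\varphi_{n_1\dots n_s}A_{n_s}\cdots A_{n_1}.$$
For an orthogonal projection $P$, we define
$$W_k(A,P):=\operatorname{span}\{A_{n_s}\cdots A_{n_1}P:0\le s\le k,\ n_1,\dots,n_s\in[N]\}.$$
A unit vector orthogonal to given vectors will always be chosen as a Borel function of those vectors alone. We start with a standard estimate.

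**Lemma 3.1.** *Let $\xi_1,\dots,\xi_s\in\mathbb R^h$, $h\le N$, have mutually independent entries with densities bounded by $\rho$. Then every fixed unit tensor $\varphi$ satisfies*
$$\mathbb E\,|\langle\varphi,\xi_1\otimes\dots\otimes\xi_s\rangle|^{-1/2}\le\Lambda^{s/2}.$$

*Proof.* For a single entry $x$ and $b\in\mathbb R$, we have
$$\mathbb E|x-b|^{-1/2}\le\rho\int_{|t|\le1/(2\rho)}|t|^{-1/2}\,\mathrm dt=\sqrt{8\rho}.$$
Choose a coefficient with $|\varphi_{n_1\dots n_s}|\ge N^{-s/2}$. The multilinear form is affine in $(\xi_s)_{n_s}$. Its slope is a multilinear form in $\xi_1,\dots,\xi_{s-1}$ which contains the chosen coefficient. Induction gives the bound $(8\rho)^{s/2}|\varphi_{n_1\dots n_s}|^{-1/2}\le\Lambda^{s/2}$. ∎

A *walk* of length $s$ is a sequence $(w_0,\dots,w_s)$ with $\{w_{t-1},w_t\}\in\bar{\mathcal E}$ for all $t$. The entries of $\varphi(A)$ are sums over walks. The next lemma shows that all walks but one can be cancelled.

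**Lemma 3.2 (Isolation of a walk).** *Let $s\ge2$, $M\ge q^s$ and $\Omega\subseteq[d]$ with $|\Omega|\le M$. Let $\gamma=(v_0,\dots,v_s)$ be a walk with $v_0\in\Omega$, and assume one of the following:*

- *i) $\gamma$ is a shortest path followed by loops, where either part may be empty, and $p:=s$;*
- *ii) $\gamma$ is a shortest path, and $p:=3$.*

*If $N\ge p\,\lceil qM^{1/s}+25q\rceil$, then there are a random unit tensor $\varphi$ of degree $s$ and a random scalar $\alpha$ with*
$$\varphi(A)P_\Omega=\alpha E_{v_sv_0},\qquad\mathbb E|\alpha|^{-1/2}\le\Lambda^{s/2}.$$

The proof is given in Appendix A. Case ii), in which $p$ does not grow with $s$, is what makes the number of Hessians independent of $d$.

For $C\subseteq[d]$ and $k\ge2$, let
$$\mathcal B_k(C):=\{E_{ji}:i\in C,\ j\in B_k(i)\}.$$
For $k=1$ we have to respect the symmetry of the $A_n$. We let $\mathcal B_1(C)$ consist of

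- $E_{ii}$ for $i\in C$,
- $(E_{ij}+E_{ji})/\sqrt2$ for edges $\{i,j\}\subseteq C$,
- $E_{ji}$ for edges $\{i,j\}$ with $i\in C$ and $j\notin C$.

These sets are orthonormal, and $W_k(A,P_C)\subseteq\operatorname{span}\mathcal B_k(C)$ for every $A\in\mathcal S_G^N$.

**Theorem 3.3.** *Let $G$ be connected, $C\subseteq[d]$ and $M\ge\max\{q^k,|B_k(C)|\}$. Assume one of the following:*

- *a) $k=1$ and $N\ge qM$;*
- *b) $k\ge2$ and $N\ge k\lceil qM^{1/k}+25q\rceil$;*
- *c) $k\ge4$, $q^k<d$ and $N\ge3\lceil qM^{1/\lfloor k/2\rfloor}+25q\rceil$.*

*Then, for every $X\in\mathcal B_k(C)$, there are a random unit tensor $\varphi$ of degree at most $k$ and a random scalar $\alpha$ with*
$$\varphi(A)P_C=\alpha X,\qquad\mathbb E|\alpha|^{-1/6}\le\Lambda^{k/6}.\tag{4}$$
*In particular, $\mathcal B_k(C)$ is almost surely an orthonormal basis of $W_k(A,P_C)$.*

*Proof.* a) At most $qM\le N$ elements of $\bar{\mathcal E}$ meet $C$. Let $e$ be the one belonging to $X$, and choose a unit vector $\varphi$ orthogonal to $a_{e'}$ for all the others. Then $\varphi(A)P_C=\alpha X$ with $|\alpha|\ge|\langle\varphi,a_e\rangle|$. Lemma 3.1 and Jensen's inequality give (4).

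b) For $X=E_{ji}$, extend a shortest path from $i$ to $j$ by loops to length $k$. Apply Lemma 3.2 i) with $\Omega=C$, followed by Jensen's inequality.

c) Let $X=E_{ji}$ and $s:=\lfloor k/2\rfloor$. We claim that there is a shortest path $(v_0,\dots,v_s)$ with
$$\operatorname{dist}(i,v_0)+s+\operatorname{dist}(v_s,j)\le k.\tag{5}$$
If $\operatorname{dist}(i,j)\ge s$, take the first $s$ steps of a shortest path from $i$ to $j$. Otherwise, consider the function $z\mapsto\max\{\operatorname{dist}(i,z),\operatorname{dist}(z,j)\}$. It is smaller than $s$ at $z=i$ and changes by at most one along an edge. It exceeds $s$ somewhere, because $d>q^s$. Hence it equals $s$ at some vertex $z$. Then a shortest path from $i$ to $z$, or one from $z$ to $j$, has length $s$ and satisfies (5).

Next, we transport a unit vector along an arbitrary shortest path $(u_0,\dots,u_r)$. Let $z_t\in\mathbb R^N$ be a unit vector orthogonal to all $a_e$ with $u_{t-1}\in e$ and $e\neq\{u_{t-1},u_t\}$. Then $\psi:=z_1\otimes\dots\otimes z_r$ satisfies
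$$\psi(A)\mathbf e_{u_0}=\alpha'\mathbf e_{u_r},\qquad\alpha':=\prod_{t=1}^r\langle z_t,a_{\{u_{t-1},u_t\}}\rangle.$$
The edge $\{u_{t-1},u_t\}$ contains none of $u_0,\dots,u_{t-2}$. So its vector is independent of $z_t$ and the first $t-1$ factors. Successive conditioning and Lemma 3.1 give $\mathbb E|\alpha'|^{-1/2}\le\Lambda^{r/2}$.

Choose such tensors with $\psi_1(A)\mathbf e_{v_0}=\alpha_1\mathbf e_i$ and $\psi_3(A)\mathbf e_{v_s}=\alpha_3\mathbf e_j$. Lemma 3.2 ii) with $\Omega=B_k(C)$ provides $\psi_2$ with $\psi_2(A)P_\Omega=\alpha_2E_{v_sv_0}$. The columns of $\psi_1(A)^{\mathrm T}P_C$ are supported in $\Omega$, so
$$\psi_3(A)\,\psi_2(A)\,\psi_1(A)^{\mathrm T}P_C=\alpha_1\alpha_2\alpha_3E_{ji}.$$
Since the $A_n$ are symmetric, the left-hand side is $\varphi(A)P_C$ for a unit tensor $\varphi$. Its degree is at most $k$ by (5). Hölder's inequality yields (4). ∎

We will use two choices of the parameters.

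**Corollary 3.4.** *Let $G$ be connected, and let $k=1$ or $q^k<d$. The conclusions of Theorem 3.3 hold if*

- *i) $|B_k(C)|\le q^{k+1}$ and $N\ge20q^3$, or*
- *ii) $|B_k(C)|\le q^{2k}$, $k$ is a power of two, and $N\ge4q^5$.*

*Proof.* For $k=1$, both cases follow from a) with $M=q^2$.

i) Let $M=q^{k+1}$. For $2\le k<2q$, Bernoulli's inequality gives $kq^{1/k}\le k+q-1$. Thus b) applies, since
$$k(q^{2+1/k}+25q+1)\le3q^3+50q^2\le20q^3.$$
For $k\ge2q$, we have $qM^{1/\lfloor k/2\rfloor}\le q^{3+2/q}\le3q^3$. Thus c) applies, since $9q^3+75q\le20q^3$.

ii) Let $M=q^{2k}$. For $k=2$, condition b) asks for $N\ge2(q^3+25q)$. For $k\ge4$, condition c) asks for $N\ge3(q^5+25q)$. Both numbers are at most $4q^5$. ∎

## 4 Basis transforms by successive refinement

Now we are given $H=RAR^{\mathrm T}$ with $A\in\mathcal S_G^N$, where $G$ and $R=(r_1,\dots,r_d)\in O(d)$ are unknown.

### 4.1 Splitting a coordinate subspace

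Let $P$ be an orthogonal projection and let $(X_l)_l$ be an orthonormal basis of $W_k(H,P)$. For $y\in\mathbb R^d$ and $Y:=yy^{\mathrm T}$, we define
$$Z:=\begin{cases}\sum_lX_l^{\mathrm T}YX_l,&k\ge2,\\[2pt]\sum_l\big(X_l^{\mathrm T}(Y+PYP)X_l-\langle X_l,PYP\rangle X_l\big),&k=1.\end{cases}\tag{6}$$
This matrix is computed from the data, but it is diagonal in the hidden basis.

**Lemma 4.1.** *Let $P=RP_CR^{\mathrm T}$ and $W_k(A,P_C)=\operatorname{span}\mathcal B_k(C)$. Then*
$$Z=\sum_{i\in C}\lambda_i\,r_ir_i^{\mathrm T},\qquad\lambda_i=\sum_{j\in B_k(i)}\langle r_j,y\rangle^2.$$
*For almost every $y$, the spectral projections of $Z$ for its nonzero eigenvalues are the matrices $RP_{C'}R^{\mathrm T}$, where $C'$ runs through the classes of $k$-twins in $C$.*

*Proof.* Formula (6) does not depend on the orthonormal basis and is equivariant under orthogonal conjugation. So we may take $R=I$ and the basis $\mathcal B_k(C)$. For $k\ge2$, the matrix $E_{ji}$ contributes $Y_{jj}E_{ii}$.

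For $k=1$, the matrix $E_{ii}$ contributes $2Y_{ii}E_{ii}-Y_{ii}E_{ii}$, and $E_{ji}$ with $j\notin C$ contributes $Y_{jj}E_{ii}$. An edge inside $C$ contributes
$$\big(Y_{jj}E_{ii}+Y_{ii}E_{jj}+Y_{ij}(E_{ij}+E_{ji})\big)-Y_{ij}(E_{ij}+E_{ji}).$$
Summation gives the formula. Finally, each $\lambda_i$ is a nonzero polynomial in $y$, and different sets $B_k(i)$ give different polynomials. ∎

### 4.2 Exact edge minimization

We apply Lemma 4.1 for decreasing values of $k$, which we call *levels*. The *full list* of levels consists of all $k\ge2$ with $q^k<d$, followed by $k=1$. The *dyadic list* keeps only the powers of two, including $1$.

---

**Algorithm 1** Refinement of a connected component

**Input:** Symmetric matrices $H_1,\dots,H_N$, levels $k_1>\dots>k_L=1$, tolerance $\tau\ge0$.

1. Draw a standard Gaussian vector $y$ and set $\mathcal P:=\{I\}$.
2. For $k=k_1,\dots,k_L$, treat each $P$ that is in $\mathcal P$ at the start of the level as follows.
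   - Let $F$ have the vectorized products $H_{n_s}\cdots H_{n_1}P$, $0\le s\le k$, as columns. Let $(X_l)_l$ be its left singular vectors with singular value larger than $\tau$.
   - Form $Z$ by (6) and take its symmetric part.
   - Discard the eigenvalues of modulus at most $\tau$. Split the others into groups at all gaps larger than $\tau$. Replace $P$ by the spectral projections of these groups.
3. Concatenate orthonormal bases of the ranges of all $P\in\mathcal P$.

**Output:** The orthogonal polar factor $U$ of this matrix.

---

For exact data we take $\tau=0$. Then $(X_l)_l$ may be any orthonormal basis of $W_k(H,P)$, and the symmetrization and the polar factor have no effect.

**Theorem 4.2.** *Let $G$ be any graph of maximal degree at most $\Delta$, and let $N\ge20q^3$. For almost every $A\in\mathcal S_G^N$ and every $R\in O(d)$, the following holds with probability one. Joint block diagonalization of $H=RAR^{\mathrm T}$, followed on each block by Algorithm 1 with the full list and $\tau=0$, returns a matrix*
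$$U\in R\,\mathcal T(G)=\operatorname*{argmin}_{V\in O(d)}|\mathcal E(V^{\mathrm T}HV)|.$$

*Proof.* The equality of the two sets is Proposition 2.2.

First let $G$ be connected. We show by induction that after level $k$, the set $\mathcal P$ consists of the matrices $RP_CR^{\mathrm T}$ for the classes $C$ of $k$-twins. At the first level, we start with $C=[d]$, and $d\le q^{k+1}$. At a later level, we start with classes $C$ of $(k+1)$-twins. For $i\in C$, this gives
$$B_k(C)\subseteq B_{k+1}(C)=B_{k+1}(i).$$
In both cases $|B_k(C)|\le q^{k+1}$. Corollary 3.4 i) and Lemma 4.1 now complete the induction step. The finitely many sets $C$ depend only on $G$, so one null set of tuples covers all exceptions, for every $R$. After level $1$, we obtain $U\in R\,\mathcal T(G)$.

For general $G$, we use the commutant as in [12]. The space of matrices commuting with all $A_n$ contains $P_K$ for each connected component $K$. It is spanned by these projections when $A_1$ is diagonal with distinct entries and $A_2$ is the adjacency matrix. Since the rank of the defining linear system is generically maximal, the same holds for almost every $A$.

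For a Gaussian vector $y$, the orthogonal projection of $yy^{\mathrm T}$ onto the commutant of $H$ is therefore
$$\sum_K|K|^{-1}\|P_KR^{\mathrm T}y\|^2\,RP_KR^{\mathrm T}.$$
Its eigenspaces are almost surely the ranges of the matrices $RP_K$. On each of them, we are in the connected case. ∎

*Proof of Theorem 1.1.* Let $N=20q^3$. Take $m=q(q+1)/2$ in general and $m=2q-1$ in the bivariate case. Then $Nm\le14q^5$ and $Nm\le40q^4$, respectively. Arrange $Nm$ of the points as $x^{(n,l)}$ and set
$$H_n:=\sum_{l=1}^m\nabla^2f(x^{(n,l)})=RA_nR^{\mathrm T},\qquad A_n:=\sum_{l=1}^m\nabla^2f_R(R^{\mathrm T}x^{(n,l)}).$$
By Lemma 2.5, the map from the points to $A\in\mathcal S_G^N$, with $G=\mathcal G(f_R)$, is a submersion almost everywhere. Preimages of null sets under this map are therefore null. Hence Theorem 4.2 applies for almost all points and yields $U\in R\,\mathcal T(G)$. By Corollary 2.4, this matrix solves (1). The operations are counted in Appendix C. ∎

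## 5 Stability under noise

Errors are amplified once per level. We therefore use the dyadic list, which has only $L\le1+\log_2\log_3d$ levels.

**Theorem 5.1.** *Let $G$ be connected, $q\le d$, $N=4q^5$ and $R\in O(d)$. Let $A$ satisfy Assumption I, with all entries in $[-1,1]$. There is a constant $c$, depending only on $\rho$, with the following property.*

*Let $\delta\in(0,1/2)$ and $\tau:=(\delta/d)^c$. With probability at least $1-\delta$ over $A$ and $y$, and simultaneously for all symmetric $\tilde H_n$ with*
$$\|\tilde H_n-RA_nR^{\mathrm T}\|_F\le\varepsilon\le\tau^{6L},\qquad n\in[N],$$
*Algorithm 1 with input $\tilde H$, the dyadic list and tolerance $\tau$ returns $\tilde U\in O(d)$ such that*
$$\min_{U\in R\mathcal T(G)}\|\tilde U-U\|_F\le\tau^{-6L}\varepsilon.$$

The proof is given in Appendix B. For fixed $\rho$, an inverse polynomial error and failure probability thus require only $O(\log d\,\log\log d)$ correct bits per entry. The assumption covers uniformly distributed entries, as well as bounded random perturbations of an arbitrary tuple in $\mathcal S_G^N$ after rescaling.

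**Remark 5.2.** Two quantitative questions remain open. First, Proposition 2.2 gives uniqueness from $2\Delta+3$ generic matrices, while our algorithm uses $O(\Delta^3)$. Second, the noise level in Theorem 5.1 falls slightly short of being inverse polynomial in $d$.

## A Proof of Lemma 3.2

Let $h:=\lceil qM^{1/s}+25q\rceil$, and choose disjoint sets $I_0,\dots,I_{p-1}\subseteq[N]$ of size $h$. For $t\in[s]$, let $a_e^t\in\mathbb R^h$ be the restriction of $a_e$ to $I_{t\bmod p}$. To a walk $w$ of length $s$ we assign the tensor
$$a_w:=a^1_{\{w_0,w_1\}}\otimes\dots\otimes a^s_{\{w_{s-1},w_s\}}.$$
We regard $\varphi\in(\mathbb R^h)^{\otimes s}$ as a tensor over $\mathbb R^N$ whose $t$-th index is supported in $I_{t\bmod p}$. Then
$$\varphi(A)_{uv}=\sum_{w:\ w_0=v,\ w_s=u}\langle\varphi,a_w\rangle.\tag{7}$$

Put $e_j:=\{v_{j-1},v_j\}$ and $\xi_j:=a^j_{e_j}$. In both cases of the lemma, $\xi_1,\dots,\xi_s$ consist of pairwise different entries of $A$. We will construct a unit tensor $\varphi$ which is independent of these entries and orthogonal to $a_w$ for every walk $w\ne\gamma$ starting in $\Omega$. The lemma then follows from (7) and Lemma 3.1, with $\alpha=\langle\varphi,\xi_1\otimes\dots\otimes\xi_s\rangle$.

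We call step $t$ of a walk *marked* if $\{w_{t-1},w_t\}=e_j$ for some $j\in[s]$ with $j\equiv t\pmod p$. This $j$ is unique, and we call $j-t$ the *shift* of the step. The factors of unmarked steps contain no entries of $\xi_1,\dots,\xi_s$.

For $1\le r\le t\le s$, consider the segments $(w_{t-r},\dots,w_t)$ with the following two properties:

- all steps $t-r+1,\dots,t$ are unmarked;
- one of the endpoints $w_{t-r}$, $w_t$ equals some $v_j$ with $|j-t|\le r+2$.

We call them *blocking*. Let $\mathcal R_{t,r}\subseteq(\mathbb R^h)^{\otimes r}$ be the set of their tensors. There are two choices of the endpoint, at most $2r+5$ choices of $j$, and at most $q$ choices per step. Hence
$$|\mathcal R_{t,r}|\le(4r+10)q^r.\tag{8}$$

**Step 1: every walk $w\neq\gamma$ with a marked step contains a blocking segment.**

Let $t_1<\dots<t_m$ be the marked steps. Denote their edges by $e_{j_1},\dots,e_{j_m}$ and their shifts by $\sigma_l:=j_l-t_l$.

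Suppose first that all shifts vanish, which is automatic in case i). If all steps were marked, then $w_t\in e_t\cap e_{t+1}=\{v_t\}$ for $1\le t<s$. As $s\ge2$, this would give $w=\gamma$. Hence there is a maximal run $t-r+1,\dots,t$ of unmarked steps. It is preceded or followed by a marked step, so $w_{t-r}\in e_{t-r}$ or $w_t\in e_{t+1}$. This run is blocking.

Now suppose that some shift is nonzero, so that $\gamma$ is a shortest path and $p=3$. A vertex of $e_j$ and a vertex of $e_{j'}$ have distance at least $|j-j'|-1$. Hence $|j_{l+1}-j_l|\le t_{l+1}-t_l$, that is,
$$0\le\sigma_l-\sigma_{l+1}\le2(t_{l+1}-t_l).\tag{9}$$
We distinguish three cases.

- If $\sigma_1<0$, then $t_1>j_1\ge1$. The initial unmarked run has $t=r=t_1-1\ge1$. It ends in $e_{j_1}$, at a vertex $v_j$ with $0\le j\le t$. So it is blocking.
- If $\sigma_m>0$, then $t_m<j_m\le s$. The final unmarked run has $t=s$ and $r=s-t_m\ge1$. It starts in $e_{j_m}$, at a vertex $v_j$ with $t-r\le j\le t$. So it is blocking.
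- Otherwise $\sigma_1\ge0\ge\sigma_m$. The shifts are nonincreasing and not all zero, so there is an $l$ with $\sigma_l\ge0\ge\sigma_{l+1}$ and $\sigma_l>\sigma_{l+1}$. Since shifts are multiples of $3$, (9) implies $r:=t_{l+1}-t_l-1\ge1$ and $0\le\sigma_l\le2r+2$. The unmarked run between these two steps ends at time $t=t_l+r$. It starts at $v_j$ with $j\in\{j_l-1,j_l\}$. Thus $j-t\in\{\sigma_l-r-1,\sigma_l-r\}$ lies in $[-r-1,r+2]$, and the run is blocking.

**Step 2: the blocking segments leave enough room.**

Define $J_0:=\{0\}\subseteq\mathbb R$ and
$$J_t:=J_{t-1}\otimes\mathbb R^h+\sum_{r=1}^t(\mathbb R^h)^{\otimes(t-r)}\otimes\operatorname{span}\mathcal R_{t,r}.$$
By Step 1, we have $a_w\in J_s$ for every $w\ne\gamma$ with a marked step. Let $c_t$ be the codimension of $J_t$ in $(\mathbb R^h)^{\otimes t}$, so that $c_0=1$. We bound $c_t$ from below by the Golod–Shafarevich argument.

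For $\omega\in\mathcal R_{t,r}$, we have $J_{t-r}\otimes\omega\subseteq J_{t-1}\otimes\mathbb R^h$. So $\omega$ adds at most $c_{t-r}$ dimensions to the latter space. With (8), this gives
$$c_t\ge hc_{t-1}-\sum_{r=1}^t(4r+10)q^rc_{t-r}.$$
Put $\beta:=h-24q>qM^{1/s}\ge q^2$. We claim that $c_t\ge\beta c_{t-1}$ for all $t\in[s]$. If this holds for all smaller indices, then $c_{t-r}\le\beta^{1-r}c_{t-1}$. Using $q/\beta\le1/3$, we obtain
$$c_t\ge\Big(h-q\sum_{r\ge1}(4r+10)3^{1-r}\Big)c_{t-1}=(h-24q)c_{t-1}=\beta c_{t-1}.$$
Consequently, $c_s\ge\beta^s>Mq^s$.

**Step 3: choice of $\varphi$.**

At most $Mq^s<c_s$ walks of length $s$ start in $\Omega$. Hence there is a unit tensor $\varphi$ orthogonal to $J_s$ and to $a_w$ for all walks $w$ which start in $\Omega$ and have no marked step. These conditions involve only factors of unmarked steps. So $\varphi$ is independent of $\xi_1,\dots,\xi_s$. By Step 1, it annihilates every walk $w\ne\gamma$ starting in $\Omega$. ∎

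## B Proof of Theorem 5.1

We compare the noisy run with the exact run, which uses $H=RAR^{\mathrm T}$, tolerance zero, the dyadic list and the same $y$. As in the proof of Theorem 4.2, now with Corollary 3.4 ii), the exact run treats $C=[d]$ at its first level. At each later level $k$, it treats the classes $C$ of $2k$-twins. In both cases $|B_k(C)|\le q^{2k}$. Put $\kappa:=1/\tau$. We choose $c$ so large that $\kappa\ge20d$.

**The good event.** We claim that, for sufficiently large $c=c(\rho)$, the exact run has the following properties with probability at least $1-\delta$:

1. All nonzero singular values of all matrices $F$ are at least $4\tau$.
2. At each level $k$, the numbers $\lambda_i$ are at least $4\tau$, and $|\lambda_i-\lambda_j|\ge4\tau$ unless $i,j$ are $k$-twins.
3. $\|y\|^2\le\kappa$.

All levels satisfy $q^k\le d$, and $N\le q^7$. So $\Lambda^{k/6}\le d^{c_1}$ for some $c_1=c_1(\rho)$. There are at most $Ld^2$ scalars $\alpha$ in (4). By Markov's inequality, all of them have modulus at least $4d\tau$, except with probability $Ld^{2+c_1}(4d\tau)^{1/6}$.

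On this event, each element of an orthonormal basis of the range of $F$ has a preimage of norm at most $1/(4d\tau)$. The range has dimension at most $d^2$, so each of its unit vectors has a preimage of norm at most $1/(4\tau)$. This is property 1.

Each number considered in property 2 equals $\pm\langle r_a,y\rangle^2$ plus an independent term, for some $a\in[d]$. Its modulus is below $4\tau$ with probability $O(\sqrt\tau)$, and there are at most $Ld^2$ such numbers. Property 3 fails with probability at most $d\tau$. This proves the claim.

**One level.** Suppose that a projection $\tilde P$ of the noisy run satisfies $\|\tilde P-P\|_F\le\theta$, where $\varepsilon\le\theta\le\kappa^{-5}$. The matrices $H_n$ and $\tilde H_n$ have spectral norm at most $q+1$. Each of the at most $2N^k$ columns of $F$ therefore changes by at most $(k+1)(q+1)^k\theta$. For large $c$, this gives
$$\|\tilde F-F\|_F\le\kappa\theta<\tau.$$
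By Weyl's inequality, exactly $\operatorname{rank}F$ singular values of $\tilde F$ exceed $\tau$. Let $\Pi$ and $\tilde\Pi$ be the projections onto the retained left singular spaces. Since $(I-\Pi)\tilde F=(I-\Pi)(\tilde F-F)$, we get
$$\|\tilde\Pi-\Pi\|_F=\sqrt2\,\|(I-\Pi)\tilde\Pi\|_F\le2\kappa^2\theta.$$

Both $\sum_lX_l^{\mathrm T}YX_l$ and $\sum_l\langle X_l,Y\rangle X_l$ are bilinear contractions of $\Pi$ and $Y$. By the Cauchy–Schwarz inequality, these bilinear maps have norm at most one. With $\|\Pi\|_F\le d$ and $\|Y\|_F\le\kappa$, formula (6) yields
$$\|\tilde Z-Z\|_F\le6\kappa^3\theta+4d\kappa\theta\le10\kappa^3\theta\le\tau/2.$$
By property 2, the noisy run thus forms the same groups of eigenvalues as the exact run. Each group has distance at least $3\tau$ from the other eigenvalues of $Z$. By the Davis–Kahan theorem [13], corresponding spectral projections differ in Frobenius norm by at most
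$$\frac{\sqrt2\,\|\tilde Z-Z\|_F}{3\tau}\le\kappa^5\theta.$$

**Conclusion.** Starting with $\theta=\varepsilon$, we find that the final projections differ by at most $\theta:=\kappa^{5L}\varepsilon<1$. Let the columns of $\tilde Q$ be an orthonormal basis of the range of a final $\tilde P$. Then $\|P\tilde Q-\tilde Q\|_F\le\theta$.

The polar factor is a nearest matrix with orthonormal columns. So the polar factor of $P\tilde Q$ is an orthonormal basis of the range of $P$ within distance $2\theta$ of $\tilde Q$. The concatenated matrix is therefore within $2\sqrt d\,\theta$ of some $U\in R\,\mathcal T(G)$. Its polar factor is within $4\sqrt d\,\theta\le\kappa^{6L}\varepsilon$ of $U$. ∎

## C Computational complexity

For $\tau=0$, the matrix $F$ need not be formed. Instead, we use the recursion
$$W_t(H,P)=W_{t-1}(H,P)+\sum_{n=1}^NH_nW_{t-1}(H,P).$$
If $P$ has rank $r$, these spaces have dimension at most $dr$. One step requires at most $Ndr$ matrix products and their Gram–Schmidt orthogonalization, hence $O(Nd^4r^2)$ operations. Evaluating (6) is no more expensive.

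The ranks at one level sum to $d$, and the levels sum to $O(\log^2d)$. The commutant is the kernel of a system of $Nd^2$ equations in $d^2$ unknowns, which costs $O(Nd^6)$ operations. In total, we need $O(Nd^6\log^2d)$ arithmetic operations. There is one spectral decomposition for the block diagonalization, and there are at most $d$ per level. With $N=20q^3$, this gives the bounds in Theorem 1.1.

In Theorem 5.1, each matrix $F$ has $d^2$ rows and at most $2N^k\le2d^7$ columns. So the noisy version also consists of polynomially many matrix decompositions of polynomial size.
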